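\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{\mathbb{Z}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\DD{\mathbb{D}}
\def\hF{\widehat{\FF}}
\def\hK{\widehat{\KK}}
\def\OO{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\End}{End}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\title{The degree of the Dieudonn\'e determinant\\ via the inverse matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=A_0+A_1x_1+\cdots+A_mx_m$, where the $A_i$ are square matrices over $\KK(t)$ and the variables $x_i$ do not commute. Hirai proved a duality formula for the degree of the Dieudonn\'e determinant of $A$, and determined the exact number of iterations of a descent algorithm computing it. His proofs rest on the Fortin--Reutenauer theorem and on discrete convex analysis on Euclidean buildings. We give short proofs of both results that assume neither. For the formula, we write down an optimal dual solution: it is generated by the coefficients of $A^{-1}$, and one identity verifies it. The same identity proves the Fortin--Reutenauer theorem. For the algorithm, three block equations show that each iteration lowers the degree of the inverse of the current matrix by exactly one.
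\end{abstract}

\section{Introduction}

By a \emph{linear matrix} over a field $\KK$ we mean an expression
\begin{equation}\label{eqn:A}
A=A_0+A_1x_1+\cdots+A_mx_m
\end{equation}
with variables $x_1,\ldots,x_m$ and $n\times n$ matrices $A_i$ over $\KK$. Edmonds~\cite{Edmonds} raised the problem of computing its rank, which contains bipartite matching. When the variables do not commute, the rank is taken over the free skew field and is called the \emph{nc-rank}. Fortin and Reutenauer~\cite{FR}, building on work of Cohn, showed that the nc-rank is determined by the largest zero block that constant row and column operations can create. It is computable in polynomial time, by Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW} over the rationals, and by Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} in general. The latter algorithm also finds the block.

Hirai~\cite{Hirai} introduced a weighted version. Here the $A_i$ have entries in $\KK(t)$, and one asks for the degree $\deg\Det A$ of the Dieudonn\'e determinant. His main result has two parts. The first is a duality formula for $\deg\Det A$. It is proved by a descent, modeled on Murota's combinatorial relaxation~\cite{Murota}, that invokes the Fortin--Reutenauer theorem at every step. The second bounds the running time of the descent through an exact count of its iterations. For this count he develops L-convex functions on uniform modular lattices, constructs apartments in the Euclidean building over a skew field, and transfers to it a theorem of Murota and Shioura~\cite{MS} on steepest descent in $\ZZ^n$.

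The later treatments known to us keep these proofs. Hirai, Iwamasa, Oki, and Soma~\cite[Section 2.2]{HIOS} give a concise account of the descent argument, and Hirai and Ikeda~\cite[Theorem 3.1]{HI} quote the iteration count as a consequence of L-convexity. Oki~\cite{Oki} recovers the algorithm from combinatorial relaxation over valued skew fields, and gives a different reduction to the nc-rank by matrix expansion.

We prove both parts, over an arbitrary field, by looking at the inverse matrix.
\begin{itemize}
\item The duality formula needs no descent. Apply all $\KK$-linear functionals of the free skew field to $A^{-1}$. The resulting columns generate a module $M$, and the pair $M$, $\sum_iA_iM$ is an optimal dual solution. This follows from a single identity, (\ref{eqn:key}) below. For singular $A$ we use $\ker A$ in place of $A^{-1}$. That argument also proves the Fortin--Reutenauer theorem, which is thus no longer an input.
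\item The iteration count needs no convexity and no buildings. If $B$ is the current matrix, the largest degree of an entry of $B^{-1}$ drops by exactly one in each iteration. One paragraph of block computation replaces the use of Section~3 and Appendices A.2 and A.3 of~\cite{Hirai}.
\end{itemize}
We quote only the defining properties of the objects in the statements: the free skew field, the Dieudonn\'e determinant, and the Smith--McMillan form. The general theory of L-convex functions in~\cite{Hirai}, and the applications given there, are outside our scope.

Some ingredients are borrowed. Identity (\ref{eqn:key}) comes from the well-known fact that derivations extend to universal localizations; see Bergman and Dicks~\cite{BD} and Schofield~\cite{Schofield}. The operators in it are algebraic analogues of Voiculescu's dual systems~\cite{Voiculescu}. Mai, Speicher, and Yin~\cite{MSY} use dual systems, together with Cohn's zero-block theorem, to show that certain operators generate the free skew field. Growing a zero block out of a kernel is the idea behind Wong sequences~\cite{IKQS}; see Iwamasa~\cite{Iwamasa} for a recent version over finite-dimensional division algebras. What we believe to be new is the construction of an optimal solution from $A^{-1}$ (Proposition~\ref{prop:opt}) and the analysis of the algorithm through the inverse (Proposition~\ref{prop:drop}).

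Section~\ref{sec:skew} fixes notation, derives the identity, and treats the rank. Section~\ref{sec:degree} states Hirai's two theorems and proves them.

\section{Skew fields}\label{sec:skew}

\subsection{Free skew field and linear functionals}

Let $\KK$ be a field, let $R:=\KK\langle x_1,\ldots,x_m\rangle$ be the free algebra, where $m\geq1$, and put $x_0:=1$. The \emph{free skew field} $\FF\supseteq R$ is a $\KK$-algebra. We take Cohn's construction of it as the universal localization of $R$ at a set of square matrices, called \emph{full}~\cite[Section 7.5]{Cohn}. This means:
\begin{description}
\item[{\rm (U)}] Every full matrix is invertible over $\FF$. Every ring homomorphism $R\to E$ that makes all full matrices invertible extends uniquely to $\FF$.
\end{description}
We never need to know which matrices are full.

Let $t$ be a central indeterminate. The skew field $\FF(t)$ of rational functions embeds, with its degree function, in the skew field $\hF:=\FF((t^{-1}))$ of series $\sum_{j\leq d}a_jt^j$. The subfield $\hK:=\KK((t^{-1}))$ is central in $\hF$, and its subring $\OO:=\KK[[t^{-1}]]$ is a principal ideal domain. For a matrix $Z$ over $\hF$, let $\deg Z$ be the largest degree of an entry, or $-\infty$ if $Z$ is zero or empty. We call $Z$ \emph{proper} if $\deg Z\leq0$, and then write $Z^0$ for its coefficient of $t^0$. A nonsingular $Z$ is \emph{biproper} if $Z$ and $Z^{-1}$ are both proper.

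A $\KK$-linear map $\psi:\FF\to\FF$ acts on series coefficientwise, and on matrices entrywise. Each coefficient of a product of series is a finite sum, so
\begin{equation}\label{eqn:linear}
\psi(UZ)=U\psi(Z)\quad\text{for $U$ over $\hK$},\qquad \deg\psi(Z)\leq\deg Z.
\end{equation}
Let $\FF^\vee$ be the set of $\KK$-linear maps $\FF\to\KK\subseteq\FF$. No nonzero element of $\FF$ is killed by all of them. Hence
\begin{equation}\label{eqn:detect}
\deg Z=\max_{\varphi\in\FF^\vee}\deg\varphi(Z).
\end{equation}
The next lemma expresses a single summand $A_i$ in terms of the whole matrix $A$.

\begin{Lem}\label{lem:key}
Let $i\in\{0,\ldots,m\}$ and $\varphi\in\FF^\vee$. There are $\KK$-linear maps $\chi,\psi:\FF\to\FF$ such that
\begin{equation}\label{eqn:key}
A_i\,\varphi(Z)=\chi(AZ)-A\,\psi(Z)
\end{equation}
for every linear matrix $A$ over $\hK$ and every matrix $Z$ over $\hF$ with $n$ rows.
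\end{Lem}

\begin{proof}
Regard $\FF$ as a subalgebra of $\End_\KK(\FF)$ by left multiplication. Put $\varphi_i:=\varphi$, and $\varphi_j:=0$ for $j\neq i$. By (\ref{eqn:linear}) we have $\chi(AZ)=\sum_jA_j\chi(x_jZ)$. So it suffices to solve
\begin{equation}\label{eqn:comm}
\chi x_j-x_j\psi=\varphi_j\qquad(j=0,\ldots,m)
\end{equation}
in $\End_\KK(\FF)$. Let $E$ be the $\KK$-algebra of matrices $\left(\begin{smallmatrix}a&\theta\\0&a\end{smallmatrix}\right)$ with $a\in\FF$ and $\theta\in\End_\KK(\FF)$. Define a $\KK$-algebra homomorphism $R\to E$ by
\[
x_j\mapsto\begin{pmatrix}x_j&\varphi_j-\varphi_0x_j\\0&x_j\end{pmatrix}\qquad(j=1,\ldots,m).
\]
The kernel of the projection $E\to\FF$ has square zero. Hence a matrix over $E$ is invertible whenever its projection is, and by (U) the homomorphism extends to $\FF$. The composite $\FF\to E\to\FF$ is the identity, by uniqueness in (U). Thus the extension has the form $a\mapsto\left(\begin{smallmatrix}a&\partial a\\0&a\end{smallmatrix}\right)$, where $\partial$ is $\KK$-linear and
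\[
\partial(x_ja)=x_j\,\partial a+(\varphi_j-\varphi_0x_j)\,a\qquad(j=1,\ldots,m).
\]
Put $\psi(a):=(\partial a)(1)$. Evaluating the last equation at $1\in\FF$ gives $\psi x_j=x_j\psi+\varphi_j-\varphi_0x_j$. So (\ref{eqn:comm}) holds with $\chi:=\psi+\varphi_0$.
\end{proof}

\begin{Rem}
This is the only use of the freeness of the variables. If $x_1$ and $x_2$ commuted, (\ref{eqn:comm}) with $i=1$ would give $\varphi(x_2a)=x_2\varphi(a)$ for all $a$, forcing $\varphi=0$.
\end{Rem}

\subsection{Rank and MVSP}

Let $(\Bbbk,\DD)$ be either $(\KK,\FF)$ or $(\hK,\hF)$. The \emph{maximum vanishing subspace problem} for a linear matrix $A$ over $\Bbbk$ is
\begin{align*}
\text{MVSP:}\quad\text{Max.}\quad&r+s\\
\text{s.t.}\quad&\text{the upper left $r\times s$ block of $SA_iT$ is zero}\quad(i=0,\ldots,m),\\
&S,T\in\GL_n(\Bbbk),\quad 0\leq r,s\leq n.
\end{align*}
For $\Bbbk=\KK$, the following is the theorem of Fortin and Reutenauer~\cite{FR}.

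\begin{Prop}\label{prop:rank}
The optimal value of MVSP is $2n-\rank A$, the rank being taken over $\DD$.
\end{Prop}

\begin{proof}
An $r\times s$ zero block gives $\rank A\leq(n-r)+(n-s)$. For the converse, consider $\ker A\subseteq\DD^n$ and put
\[
Y:=\operatorname{span}_\Bbbk\{\varphi(v)\mid v\in\ker A,\ \varphi\in\FF^\vee\}\subseteq\Bbbk^n,\qquad W:=\sum_{i=0}^mA_iY.
\]
The right $\DD$-span $Y\DD$ has the same dimension as $Y$ and is defined by the same linear equations. Let $v\in\ker A$. If a row vector $u$ over $\Bbbk$ annihilates $Y$, then $\varphi(uv)=0$ for all $\varphi$, so $uv=0$. Then also $u\psi(v)=\psi(uv)=0$ for every $\KK$-linear $\psi:\FF\to\FF$. Hence $v$ and all $\psi(v)$ lie in $Y\DD$. By (\ref{eqn:key}), $A_i\varphi(v)=-A\psi(v)\in A(Y\DD)$. Therefore
\[
\dim_\Bbbk W\leq\dim_\DD A(Y\DD)=\dim_\Bbbk Y-\dim_\DD\ker A.
\]
Choose $S$ whose first $r:=n-\dim W$ rows annihilate $W$, and $T$ whose first $s:=\dim Y$ columns span $Y$. This is feasible, and $r+s\geq n+\dim\ker A=2n-\rank A$.
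\end{proof}

\subsection{Dieudonn\'e determinant}

The degree of the Dieudonn\'e determinant~\cite{Dieudonne} (see also~\cite{Taelman}) is a group homomorphism $\deg\Det:\GL_n(\hF)\to\ZZ$. It vanishes on permutation matrices, and on a triangular matrix it is the sum of the degrees of the diagonal entries. It can therefore be computed by Gaussian elimination. In particular it has the same value over $\FF(t)$ as over $\hF$, and it equals $\deg\det$ over $\hK$. For singular $B$ one sets $\deg\Det B:=-\infty$.

We record three standard facts. The third is a case of the predictable degree property~\cite{Forney}.

\begin{Lem}\label{lem:basic}
\begin{itemize}
\item[{\rm (1)}] If $B$ is square and proper, then $\deg\Det B\leq0$. Equality holds if $B$ is biproper.
\item[{\rm (2)}] If $B$ is nonsingular with entries in $\FF[t]$, then $\deg\Det B\geq0$.
\item[{\rm (3)}] Let $G$ be proper. If $G^0$ has full column rank over $\FF$, then $\deg GZ=\deg Z$ for all $Z$. If $G^0$ has full row rank, then $\deg ZG=\deg Z$ for all $Z$.
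\end{itemize}
\end{Lem}

\begin{proof}
(1). Triangularize $B$ by row operations, taking in each column an available pivot of largest degree. All multipliers are proper, and hence so is the result. If $B$ is biproper, apply the inequality also to $B^{-1}$.

(2). Triangularize $B$ by row operations over $\FF[t]$, using the Euclidean algorithm in each column. The diagonal entries are nonzero polynomials.

(3). The product of $G^0$ with the leading coefficient matrix of $Z\neq0$ is nonzero.
\end{proof}

The \emph{Smith--McMillan form} of a nonsingular matrix $A$ over $\FF(t)$ is the diagonal factor in an expression $A=U\diag(t^{\alpha_1},\ldots,t^{\alpha_n})V$ with $U,V$ biproper and $\alpha_1\geq\cdots\geq\alpha_n$. Multiplication by a biproper matrix preserves $\deg$, so
\begin{equation}\label{eqn:alpha}
\alpha_1=\deg A,\qquad\alpha_n=-\deg A^{-1}.
\end{equation}
We need nothing else about this form.

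\section{The degree of the determinant}\label{sec:degree}

Let $A$ be a linear matrix over $\KK(t)$. The dual problem of~\cite{Hirai} is the \emph{maximum vanishing submodule problem}
\begin{align*}
\text{MVMP:}\quad\text{Max.}\quad&\deg\det P+\deg\det Q\\
\text{s.t.}\quad&PA_iQ\text{ is proper}\quad(i=0,\ldots,m),\\
&P,Q\in\GL_n(\KK(t)).
\end{align*}
For a feasible pair, Lemma~\ref{lem:basic}\,(1) gives the weak duality
\begin{equation}\label{eqn:weak}
\deg\det P+\deg\det Q\leq-\deg\Det A,\quad\text{with equality if $PAQ$ is biproper.}
\end{equation}
The two theorems to be proved are as follows.

\begin{Thm}[{Hirai~\cite[Theorem 4.2]{Hirai}}]\label{thm:formula}
For every linear matrix $A$ over $\KK(t)$, the optimal value of MVMP is $-\deg\Det A$. In particular, MVMP is unbounded exactly when $A$ is singular.
\end{Thm}

As in~\cite{Hirai}, an arithmetic operation in $\KK$ has unit cost, $\gamma$ is the time needed to solve MVSP over $\KK$, and $n\times n$ matrices are multiplied in time $O(n^\omega)$. A polynomial matrix is given by its degree and the array of its coefficient matrices.

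\begin{Thm}[{Hirai~\cite[Theorem 4.4 and Lemma 4.9]{Hirai}}]\label{thm:algo}
Let $A\neq0$ be a linear matrix over $\KK[t]$, and let $\ell:=\deg A$. The steepest descent algorithm of Section~\ref{subsec:SDA} solves MVMP in time $O(N\gamma+N^2mn^\omega)$, where $N$ is the number of its calls to MVSP. We always have $N\leq\ell n+1$. If $A$ is nonsingular, the number of updates is exactly $N-1=\alpha_1-\alpha_n=\ell-\alpha_n$.
\end{Thm}

Substituting for $N$ gives the bounds in the form stated in~\cite{Hirai}: $O(\ell n\gamma+\ell^2mn^{\omega+2})$ in general, and $O((\ell-\alpha_n)\gamma+(\ell-\alpha_n)^2mn^\omega)$ for nonsingular $A$. In these expressions $\ell$ and $\ell-\alpha_n$ are read as at least $1$.

\subsection{An explicit optimal solution}

Suppose that $A$ is nonsingular. Define two $\OO$-submodules of $\hK^n$ by
\[
M:=\sum_{\varphi\in\FF^\vee}\varphi(A^{-1})\,\OO^n,\qquad L:=\sum_{i=0}^mA_iM.
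\]

\begin{Prop}\label{prop:opt}
There are $P,Q\in\GL_n(\hK)$ with $M=Q\OO^n$ and $L=P^{-1}\OO^n$. For any such pair, every $PA_iQ$ is proper and $PAQ$ is biproper.
\end{Prop}

\begin{proof}
The vectors of $M$ have degree at most $\deg A^{-1}$. As $\OO$ is a principal ideal domain, $M$ and $L$ are therefore free of rank at most $n$. Let $u$ be a row vector over $\hK$. If $uM=0$, then $uA^{-1}=0$ by (\ref{eqn:linear}) and (\ref{eqn:detect}), so $u=0$. Thus $M$ has rank $n$. If $uL=0$, it follows that $uA_i=0$ for all $i$, so $uA=0$ and again $u=0$. Hence $P$ and $Q$ exist. Each $PA_iQ$ is proper because $A_iM\subseteq L$, and so $PAQ$ is proper.

Put $C:=Q^{-1}A^{-1}$. By the definition of $M$, every $\varphi(C)=Q^{-1}\varphi(A^{-1})$ is proper. So $C$ is proper, by (\ref{eqn:detect}). Now take $Z=A^{-1}$ in (\ref{eqn:key}) and multiply on the left by $C$:
\[
C\,A_i\,\varphi(A^{-1})=C\,\chi(I)-Q^{-1}\psi(A^{-1})=C\,\chi(I)-\psi(C).
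\]
The right-hand side is proper. The columns of the matrices $A_i\varphi(A^{-1})$ generate $L$, so $C$ maps $L$ to proper vectors. That is, $CP^{-1}=(PAQ)^{-1}$ is proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
We may allow $P,Q\in\GL_n(\hK)$ in MVMP. Indeed, deleting all terms of sufficiently low degree from $P,Q$ gives matrices $P',Q'$ over $\KK(t)$ such that $P'P^{-1}-I$ and $Q^{-1}Q'-I$ have negative degree. By the geometric series, $P'P^{-1}$ and $Q^{-1}Q'$ are biproper. So the replacement preserves feasibility and the objective value.

For nonsingular $A$, the theorem now follows from Proposition~\ref{prop:opt} and (\ref{eqn:weak}).

For singular $A$, Proposition~\ref{prop:rank} over $\hK$ gives $S,T$ with $r+s>n$. Multiply $S$ by a power of $t$ so that every $SA_iT$ is proper. For each integer $\kappa\geq0$, the pair
\[
P=\diag(t^\kappa I_r,I_{n-r})\,S,\qquad Q=T\diag(I_s,t^{-\kappa}I_{n-s})
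\]
is feasible and has value $\deg\det ST+\kappa(r+s-n)$. Hence MVMP is unbounded.
\end{proof}

\begin{Ex}
Let
\[
A=\begin{pmatrix}x_1&tx_2\\0&x_3\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}x_1^{-1}&-t\,x_1^{-1}x_2x_3^{-1}\\0&x_3^{-1}\end{pmatrix}.
\]
Then $M=L=t\OO\oplus\OO$. With $Q=P^{-1}=\diag(t,1)$ we get $PAQ=\left(\begin{smallmatrix}x_1&x_2\\0&x_3\end{smallmatrix}\right)$, which is biproper.
\end{Ex}

\subsection{Steepest descent algorithm}\label{subsec:SDA}

Hirai's algorithm, written in terms of $P$ and $Q$, is the following.
\begin{description}
\item[Input:] A nonzero linear matrix $A$ over $\KK[t]$, of degree $\ell$.
\item[Step 0:] Set $(P,Q)\leftarrow(I,t^{-\ell}I)$.
\item[Step 1:] Find an optimal solution $S,T,r,s$ of MVSP for the linear matrix $(PAQ)^0$ over $\KK$.
\item[Step 2:] If $r+s=n$, return $(P,Q)$.
\item[Step 3:] Update $P\leftarrow\diag(tI_r,I_{n-r})\,SP$ and $Q\leftarrow QT\diag(I_s,t^{-1}I_{n-s})$. If now $\deg\det P+\deg\det Q>0$, report that MVMP is unbounded. Otherwise return to Step 1.
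\end{description}
Let $B:=S(PAQ)T$ before an update, and let $B'$ be the matrix $PAQ$ after it. Then
\begin{equation}\label{eqn:update}
B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad
B'=\begin{pmatrix}tB_{11}&B_{12}\\B_{21}&t^{-1}B_{22}\end{pmatrix},
\end{equation}
where $B_{11}$ is $r\times s$ and $\deg B_{11}\leq-1$. The same description applies to each summand $PA_iQ$. So the update preserves feasibility, and it raises the objective value by $r+s-n\geq1$.

\begin{Prop}\label{prop:drop}
Let $A$ be nonsingular, let $(P,Q)$ be any feasible pair, and put $d:=\deg(PAQ)^{-1}$. Then $d\geq0$, and Step~2 returns if and only if $d=0$. If $d>0$, the update replaces $d$ by $d-1$.
\end{Prop}

\begin{proof}
Put $C:=B^{-1}$. Since $S$ and $T$ are constant, $\deg C=d$. Since $BC=I$ and $B$ is proper, $d\geq0$. By Proposition~\ref{prop:rank},
\begin{equation}\label{eqn:tight}
\rank B^0=(n-r)+(n-s).
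\end{equation}
So Step~2 returns exactly when $B^0$ is nonsingular. In that case $d=\deg BC=0$ by Lemma~\ref{lem:basic}\,(3). Conversely, $d=0$ gives $B^0C^0=I$.

Suppose that $d\geq1$. By (\ref{eqn:tight}), the first $r$ rows of $B^0$ have rank at least $n-s$. As $B_{11}^0=0$, this says that $B_{12}^0$ has full column rank. In the same way $B_{21}^0$ has full row rank. Partition $C$ so that $C_{11}$ is $s\times r$. From $BC=CB=I$ we have
\[
B_{12}C_{21}=I-B_{11}C_{11},\qquad
C_{12}B_{21}=I-C_{11}B_{11},\qquad
B_{12}C_{22}=-B_{11}C_{12}.
\]
By Lemma~\ref{lem:basic}\,(3) and $\deg B_{11}\leq-1$, these give in turn
\[
\deg C_{21}\leq d-1,\qquad\deg C_{12}\leq d-1,\qquad\deg C_{22}\leq d-2.
\]
Hence $\deg C_{11}=d$, and
\[
(B')^{-1}=\begin{pmatrix}t^{-1}C_{11}&C_{12}\\C_{21}&tC_{22}\end{pmatrix}
\]
has degree exactly $d-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The objective value starts at $-\ell n$ and rises with each update. The algorithm stops once it is positive, so $N\leq\ell n+1$.

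If Step~2 returns, then $(PAQ)^0$ is nonsingular by Proposition~\ref{prop:rank}, and $PAQ$ has zero kernel by Lemma~\ref{lem:basic}\,(3). So for singular $A$ the algorithm reports unboundedness, which is correct by Theorem~\ref{thm:formula}.

For nonsingular $A$, the objective value is never positive, by (\ref{eqn:weak}) and Lemma~\ref{lem:basic}\,(2). Initially $d=\ell+\deg A^{-1}=\alpha_1-\alpha_n$, by (\ref{eqn:alpha}). By Proposition~\ref{prop:drop}, the algorithm returns after exactly this many updates. At that point $PAQ$ is biproper, so $(P,Q)$ is optimal by (\ref{eqn:weak}).

It remains to count operations. We compute coefficients only when they are needed, much as in the truncation of~\cite[Section 3.3]{HI}. Let $H_{j,h}$ be the coefficient of $t^{-h}$ in $PAQ$ after $j$ updates. It is a linear matrix over $\KK$, it is zero for $h<0$, and for $j=0$ it is read from the input. Store the solution $S,T,r,s$ of every call. By (\ref{eqn:update}), $H_{j+1,h}$ is obtained from $H_{j,h-1}$, $H_{j,h}$, and $H_{j,h+1}$ in time $O(mn^\omega)$. The $(k+1)$-th call needs $H_{k,0}$. Just before it, compute
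\[
H_{0,k},\ H_{1,k-1},\ \ldots,\ H_{k,0}
\]
in this order. Each term depends only on terms already computed, and there are $O(N^2)$ terms in all. The matrices $P,Q$ have $O(N)$ coefficients, so all their updates take time $O(N^2n^\omega)$. The total is $O(N\gamma+N^2mn^\omega)$.
\end{proof}

\end{document}
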